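# The Price of the Value Class in Offline Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline equilibrium learning in discounted Markov games with general value function approximation. Zhang, Bai and Jiang (2023) obtain an equilibrium gap of order $\sqrt{C_AC_S(L_\Pi+L_{\mathcal G})/n}$. Here $L_\Pi$ and $L_{\mathcal G}$ are the log-sizes of the policy and value classes, and $C_A$ and $C_S$ measure action and state coverage. We determine how far this can be improved when the data are independent transitions from the occupancy of the behavior policy and coverage is measured by density ratios. Up to a logarithmic factor and constants depending only on $\gamma$ and $C_A$, the minimax gap is

$$
\sqrt{\frac{C^{1-b}L_\Pi}{n}}+C^{\frac{1+b}{2}}\Big(\frac{L_{\mathcal G}}{n}\Big)^{\frac12+\frac{b}{1+b}},
\qquad b=\min\Big\{1,\frac{\log(1/\gamma)}{\log C_A}\Big\},
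$$

where $C$ is $C_S$ truncated at an explicit level. The value class therefore has its own exponent, which moves continuously between $1/2$ and $1$ with the discount factor. The rate is the same for Nash, correlated and coarse correlated equilibria, and for V-type and Q-type classes. The lower bound holds in two-player constant-sum games with two actions per player, even if every unilateral deviation is covered and the learner knows the data distribution.

## 1 Introduction

An offline learner in a Markov game must find an equilibrium from logged transitions alone. It has to evaluate both a candidate policy and the deviations available to each player. In large state spaces this calls for two function classes, one for policies and one for their values.

Zhang, Bai and Jiang (2023) give a general method for this problem. It builds a confidence interval for the return of each policy and minimizes the resulting upper bound on the equilibrium gap. Their V-type variant models state values and corrects for actions by importance weighting. If an equilibrium and its deviations have action coverage $C_A$ and state coverage $C_S$, its gap is, up to horizon factors,

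$$
\sqrt{C_AC_S(L_\Pi+L_{\mathcal G})/n}. \tag{1}
$$

This bound charges the two classes equally, although they play different roles. The learner must select a policy. From the value class it needs only one number per policy and player. Bellman completeness can also make the value class much the larger of the two. We therefore ask:

> *How much must an offline equilibrium learner pay for the size of its value class?*

**A sharp rate.** We answer this for data drawn from the behavior policy's own occupancy (Theorem 1). The answer is sharp up to a logarithm in $n$, $L_\Pi$, $L_{\mathcal G}$ and $C_S$ simultaneously, and it includes $C_S=\infty$. For example, if $\gamma=1/2$, $C_A=4$ and $C_S$ is constant, the sample complexity is

$$
\widetilde\Theta\big(L_\Pi/\epsilon^2+L_{\mathcal G}/\epsilon^{6/5}\big),
$$

whereas (1) gives $(L_\Pi+L_{\mathcal G})/\epsilon^2$.

**Shorter intervals.** The upper bound keeps the selection rule of Zhang et al. and changes the intervals (Section 4). We correct a pilot value estimate with balancing weights, without a model of the density ratio. The analysis takes place in an $L^q$ space on which the discounted transition operator is non-expansive. The choice of $q$ determines the exponent.

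**A matching obstruction.** The lower bound uses a region that can be entered only if *two* players deviate together (Section 5). Unilateral coverage places no restriction on this region. The behavior policy does enter it, and its transitions there conceal the evidence that identifies the equilibrium.

### 1.1 Related Work

**Offline Markov games.** Unilateral coverage was introduced by Cui and Du (2022a) and, for linear games, by Zhong et al. (2022). Sharper tabular bounds are due to Cui and Du (2022b) and Yan et al. (2022). Zhang et al. (2023) treat general function classes using the version spaces of Xie et al. (2021). Zhang, Chen and Jiang (2026) study the KL-regularized objective. To our knowledge, no earlier result gives matching bounds with the two class sizes as separate parameters.

**Lower-order terms in policy evaluation.** The dimension of the value class can sometimes be moved out of the leading error term. This is known for linear and sieve classes (Duan and Wang, 2020; Wang, Qi and Wong, 2024), and for general classes paired with a realizable and complete weight class (Uehara et al., 2021). Closest to our estimator is the recursive reweighting method of Li and Jiang (2026), which has a bound in which only a higher-order term depends on the dimension. Our results determine the order of the class-dependent term under action and state coverage, and show that it is generally not $1/n$.

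Uehara et al. also observe that Bellman residuals and $L^2$ errors are equivalent below a discount threshold. In our setting that threshold is $\gamma C_A=1$, and the intermediate exponents appear beyond it. Exponents depending on action overlap arise for a different reason in partially observed problems (Hu and Wager, 2023).

**Techniques.** Correcting a regression by balancing weights follows Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Our regression step is a variant of minimum-distance estimation (Yatracos, 1985). Hiding a random subset of states follows Foster et al. (2022) and is related to Robins and Ritov (1997). The testing inequalities are standard (Tsybakov, 2009).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_q$ for the $L^q$ norm under the law of one data tuple, and $\|\cdot\|_{q,\mathcal D}$ for its empirical version on a sample $\mathcal D$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\gamma$ and $C_A$. Logarithms are natural unless a base is shown.

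### 2.1 Markov games and equilibria

A game has $m$ players, finite state and action spaces, a transition kernel $P$, an initial state $s_0$ and a discount $\gamma\in(0,1)$. The rewards $r_i(s,\mathbf a)$ are deterministic and lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

Policies are stationary and Markov. A joint policy $\pi$ has state kernel $P^\pi$, values $V_i^\pi$, and Bellman operators $\mathcal T_i^\pi g=r_i(\cdot,\pi)+\gamma P^\pi g$. Its occupancy is $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s)$.

We use the equilibrium notions of Zhang et al. (2023). Let $\Pi$ be a finite policy class with marginal classes $\Pi_i$. The responses $\Pi_i^\dagger(\pi)$ of player $i$ to $\pi$ are defined as follows.

- For Nash equilibrium (NE) and coarse correlated equilibrium (CCE), they are the policies $\pi_i'\times\pi_{-i}$ with $\pi_i'\in\Pi_i$. For NE, candidates must be product policies.
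- For correlated equilibrium (CE), they are obtained by replacing the recommended action $a_i$ with $\phi(s,a_i)$, for $\phi$ in a finite class $\Phi_i$.

In each case,

$$
\mathrm{Gap}(\pi)=\max_i\max_{\pi'\in\Pi_i^\dagger(\pi)}V_i^{\pi'}(s_0)-V_i^\pi(s_0).
$$

The extended class $\Pi_i^{\rm ext}$ consists of $\Pi$ and all responses of player $i$ to members of $\Pi$.

### 2.2 Offline learning

The learner receives $n$ independent tuples $(s,\mathbf a,\mathbf r,s')$, with $s\sim d_S$, $\mathbf a\sim d_A(\cdot|s)$ and $s'\sim P(\cdot|s,\mathbf a)$. The behavior policy $d_A$ is known and has full support. Each player has a finite class $\mathcal G_i$ of functions from states to $[0,1]$. We discard unreachable states.

**Assumption 1 (Realizability and completeness).** For all $i$ and $\pi\in\Pi_i^{\rm ext}$, we have $V_i^\pi\in\mathcal G_i$ and $\mathcal T_i^\pi\mathcal G_i\subseteq\mathcal G_i$.

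**Assumption 2 (Behavior data).** The distribution $d_S$ is the occupancy of $d_A$.

Assumption 1 is the zero-error case of the assumptions behind (1). Assumption 2 is additional. It holds when each tuple is recorded after running the behavior policy for a geometrically distributed time.

**Coverage.** Let $w^\pi=d^\pi/d_S$. A policy is *$(C_A,C_S)$-covered* if $\pi(\mathbf a|s)\le C_A\,d_A(\mathbf a|s)$ and $w^\pi(s)\le C_S$ everywhere. The state coefficient of Zhang et al. is a ratio of Bellman errors that is at most this density ratio, so (1) applies.

## 3 The Minimax Rate

Fix one of the three equilibrium notions. Consider all instances that satisfy Assumptions 1 and 2 and the following two conditions:

1. $\log\sum_i|\Pi_i^{\rm ext}|\le L_\Pi$ and $\max_i\log|\mathcal G_i|\le L_{\mathcal G}$.
2. Some $\pi^\star\in\Pi$ has $\mathrm{Gap}(\pi^\star)\le0$, and $\pi^\star$ and all its responses are $(C_A,C_S)$-covered.

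Let $\epsilon_n^\star$ be the infimum of the gaps that a learner can guarantee with probability $0.9$ on every such instance. The learner may randomize and may return a policy outside $\Pi$.

Define

$$
\kappa=\frac{\log(1/\gamma)}{\log C_A},\qquad b=\min\{\kappa,1\},\qquad \alpha=\frac12+\frac b{1+b},\qquad
C=\min\Big\{C_S,\Big(\frac n{L_{\mathcal G}}\Big)^{\frac1{1+\kappa}}\Big\},
$$

and

$$
\Psi=\sqrt{\frac{C^{1-b}L_\Pi}{n}}+C^{\frac{1+b}2}\Big(\frac{L_{\mathcal G}}n\Big)^{\alpha}.
$$

**Theorem 1 (Minimax rate).** *Let $\gamma\in(0,1)$, $C_A\ge4$, $C_S\in[2C_A,\infty]$ and $n\ge3$. Suppose that $2\le L_\Pi\le L_{\mathcal G}$ and $50\log n\le L_{\mathcal G}\le n$. For each of NE, CE and CCE,*

$$
\frac{\Psi}{\log n}\lesssim\epsilon_n^\star\lesssim\Psi\log n .
$$

The theorem follows from Theorems 3 and 4 below. It has three consequences.

1. **The value class is cheaper than (1) suggests.** At constant $C_S$, it costs $L_{\mathcal G}/\epsilon^{1/\alpha}$ samples up to logarithms, and $1/\alpha<2$. This cost is $L_{\mathcal G}/\epsilon$ exactly when $\gamma C_A\le1$.
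2. **State coverage affects the two classes differently.** When $\gamma C_A>1$, the policy term scales as $C^{(1-b)/2}$ and the value term as $C^{(1+b)/2}$. With no state coverage assumption, the rate in this regime is $(L_{\mathcal G}/n)^{b/(1+b)}$.
3. **The exponents in (1) are the best that hold for all discounts.** They are the limits of our exponents as $\gamma\to1$ or $C_A\to\infty$.

Throughout, let $B=C_A/\gamma=C_A^{1+\kappa}$. We will use the identity

$$
C^{\frac{1+b}2}(L_{\mathcal G}/n)^\alpha=C^{-\kappa}\big(C^{1+\kappa}L_{\mathcal G}/n\big)^\alpha, \tag{2}
$$

in which $C^{1+\kappa}L_{\mathcal G}/n\le1$.

## 4 Upper Bound by Balanced Intervals

### 4.1 Algorithm

Set $q=1+1/b$, $p=1/\alpha$ and $p'=1/(1-\alpha)$, with $p'=\infty$ if $\alpha=1$. Then $q\ge2$, $p\in[1,2)$, and

$$
1/p+1/p'=1,\qquad 1/p'+1/q=1/2,\qquad \gamma^qB\le1. \tag{3}
$$

Assume that $n$ is even, dropping one tuple if necessary. Split the data into halves $\mathcal D_1,\mathcal D_2$ with empirical means $\hat{\mathbb E}_1,\hat{\mathbb E}_2$. For a failure probability $\delta$, let

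$$
\beta_\Pi=\frac2n\log\frac{20\sum_i|\Pi_i^{\rm ext}|}{\delta},\qquad
\beta=\beta_\Pi+\frac{12}n\max_i\log|\mathcal G_i|.
$$

We construct an interval for each player $i$ and each $\pi\in\Pi_i^{\rm ext}$, suppressing these indices. Let $\rho=\pi(\mathbf a|s)/d_A(\mathbf a|s)$. If $\rho$ exceeds $C_A$ anywhere, the interval is $[0,1]$. Otherwise we take the following steps.

**Step 1: version space.** As in Zhang et al. (2023), let

$$
\mathcal L(g',g)=\hat{\mathbb E}_1\big[\rho\,(g'(s)-r-\gamma g(s'))^2\big],\qquad
\hat{\mathcal G}=\Big\{g\in\mathcal G:\mathcal L(g,g)-\min_{g'\in\mathcal G}\mathcal L(g',g)\le5C_A\beta\Big\}.
$$

If this set is empty, return $[0,1]$. Otherwise choose a pilot $g_0\in\hat{\mathcal G}$ and put $\mathcal H=\{g-g_0:g\in\hat{\mathcal G}\}$.

**Step 2: residual regression.** For $h=g-g'$ with $g,g'\in\mathcal G$, define

$$
Y_h=\rho\,(h(s)-\gamma h(s')),\qquad u_h=h-\gamma P^\pi h=h-\mathcal Tg+\mathcal Tg'.
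$$

Then $\mathbb E[Y_h|s]=u_h(s)$. By completeness, $u_h$ belongs to $\mathcal U_h=\{h-g_1+g_2:g_1,g_2\in\mathcal G\}$.

Let $\mathcal V=\{g_1-g_2+g_3-g_4:g_1,\dots,g_4\in\mathcal G\}$ and $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$. For each $h\in\mathcal H$, let $\hat u_h$ minimize

$$
\mathcal J_h(u)=\max_{v\in\mathcal V}\hat{\mathbb E}_1\big[\psi(v)(Y_h-u)-\tfrac14|v|^p\big]
$$

over $u\in\mathcal U_h$. With the absolute constant $c_0$ of Lemma 6, set

$$
\hat\varepsilon=c_0\Big(\sqrt\beta\,\max_{h\in\mathcal H}\|Y_h\|_{q,\mathcal D_1}+C_A\beta^\alpha\Big).
$$

**Step 3: balancing.** Assign a real weight to each tuple of $\mathcal D_2$. Let $\hat w$ minimize the convex function

$$
W(w)=\max_{h\in\mathcal H}\big|\hat{\mathbb E}_2[w\hat u_h]-(1-\gamma)h(s_0)\big|
+\hat\varepsilon\|w\|_{p',\mathcal D_2}+\sqrt{2C_A\beta_\Pi}\,\|w\|_{2,\mathcal D_2}+C_A\beta_\Pi\|w\|_{\infty,\mathcal D_2}.
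$$

The weights depend on $\mathcal D_2$ only through its current states $s$.

**Step 4: interval.** Let $[\underline V_i^\pi,\overline V_i^\pi]$ have endpoints

$$
g_0(s_0)+\frac{\hat{\mathbb E}_2\big[\hat w\rho\,(r+\gamma g_0(s')-g_0(s))\big]\pm W(\hat w)}{1-\gamma}.
$$

Finally, apply the selection rule of Zhang et al.:

$$
\hat\pi\in\arg\min_{\pi\in\Pi}\ \max_i\max_{\pi'\in\Pi_i^\dagger(\pi)}\overline V_i^{\pi'}-\underline V_i^\pi . \tag{4}
$$

The algorithm does not need to know $C_S$.

### 4.2 Theoretical guarantees

Let $\Delta_i^\pi=\overline V_i^\pi-\underline V_i^\pi$. Both results below hold under Assumptions 1 and 2.

**Proposition 2 (Interval width).** *Fix a level $M\ge1$ for each policy and write $w_M=\min\{w^\pi,M\}$. With probability at least $1-\delta$, every interval contains $V_i^\pi(s_0)$. On the same event, every $\pi\in\Pi_i^{\rm ext}$ with $\rho\le C_A$ satisfies*

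$$
\Delta_i^\pi\lesssim\|w_M\|_2\sqrt{\beta_\Pi}+\big(\|w_M\|_{p'}\beta^\alpha+M\beta\big)\log n+d^\pi(w^\pi>M).
$$

**Theorem 3 (Upper bound).** *On the event of Proposition 2,*

$$
\mathrm{Gap}(\hat\pi)\le\min_{\pi\in\Pi}\max_i\max_{\pi'\in\Pi_i^\dagger(\pi)}
\Big\{V_i^{\pi'}(s_0)-V_i^\pi(s_0)+\Delta_i^{\pi'}+\Delta_i^\pi\Big\}.
$$

*In the setting of Theorem 1, taking $\delta=0.1$ gives $\mathrm{Gap}(\hat\pi)\lesssim\Psi\log n$.*

The first inequality retains the selective coverage property of Zhang et al. A wide interval for a deviation is harmless if that deviation is sufficiently unprofitable. The proofs are in Appendix A.

## 5 A Matching Lower Bound

**Theorem 4 (Lower bound).** *In the setting of Theorem 1, there is a finite family of instances in the class of Section 3 with the following properties.*

1. *They are two-player constant-sum games with two actions per player.*
2. *They differ only in their transition kernels. In particular, they share $d_S$, $d_A$, the rewards and all function classes.*
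3. *In each game, $\pi^\star$ is an exact NE against unrestricted deviations, and every unilateral deviation from it is $(C_A,C_S)$-covered.*
4. *Every learner has $\mathrm{Gap}(\hat\pi)\gtrsim\Psi/\log n$ with probability at least $1/7$ on some member.*

The in-class gap is at most the gap against unrestricted deviations, so the bound holds for the latter too.

**Idea of the construction.** Take $C_S$ constant and $\kappa<1$, and let $\lambda\approx L_{\mathcal G}/n$. States carry a long binary tag, one unknown coordinate of which determines the payoff. There are two lanes of length $K$.

The *near lane* is well covered. A payoff signal of size $\sqrt\lambda$ at its end is too weak to reveal the coordinate. The equilibrium enters this lane with a constant bias in that coordinate.

The *far lane* loses a factor $B$ of data mass at each step. If $B^{-K}\approx\lambda$, even a signal of size one at its end does not reveal the coordinate. This lane is entered only after a joint deviation, with an undetectable bias $\sqrt\lambda$.

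Both lanes contribute a value of order $\gamma^K\sqrt\lambda\approx\lambda^\alpha$. We can therefore give two hidden groups of states the same Bellman backups while their biases toward the near lane cancel in the data. The equal lane lengths make this hold for every function in the class, as completeness requires. The sign of the common value determines the equilibrium, and the learner cannot detect it. Appendix B gives the full proof.

## 6 Q-type Function Approximation

The main algorithm of Zhang et al. uses classes $\mathcal F_i$ of state-action functions, with operators $(\mathcal T_i^\pi f)(s,\mathbf a)=r_i(s,\mathbf a)+\gamma\mathbb E[f(s',\pi)|s,\mathbf a]$. The rate is unchanged.

**Corollary 5.** *Theorem 1 remains true if the classes $\mathcal G_i$ are replaced by $[0,1]$-valued, realizable and complete Q-function classes with $\log|\mathcal F_i|\le2L_{\mathcal G}$. In this case the upper bound does not require knowledge of $d_A$.*

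The proof is in Appendix C.

## 7 Discussion and Conclusion

**Scope.** For behavior data, bound (1) can be improved polynomially at every fixed $(\gamma,C_A)$, and Theorem 1 gives the full extent of the improvement up to a logarithm. The gain in the exponent is small when $\gamma$ is close to one. We do not determine the optimal prefactor in $\gamma$ and $C_A$. The upper bound uses exact completeness and density ratios, and it is not computationally efficient for general classes.

**Open problems.** We use independent tuples, as Zhang et al. do. A whole episode would reveal whether a joint deviation had occurred, so our lower bound does not extend to episodic data. The rate for such data remains open, as does the sharp dependence on misspecification.

## Appendix A: Proofs for Section 4

### A.1 Concentration

Consider $n/2$ independent variables bounded by $\Lambda$ in absolute value, with average second moment at most $\varsigma^2$. By Bernstein's inequality, with probability at least $1-2e^{-nx/2}$ their mean differs from its expectation by at most

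$$
\varsigma\sqrt{2x}+\Lambda x. \tag{5}
$$

For each $(i,\pi)$ with $\rho\le C_A$, apply (5) with $x=\beta$ to the following variables. Here $g,g'\in\mathcal G$, $h=g-g'$, $v\in\mathcal V$ and $y_g=r+\gamma g(s')$.

- On $\mathcal D_1$: the variables $X_{g',g}=\rho[(g'(s)-y_g)^2-(\mathcal Tg(s)-y_g)^2]$, $|Y_h|^q$, $\psi(v)(Y_h-u_h)$ and $|v|^p$.
- On $\mathcal D_2$: the variables $|v|^p$, $w_Mu_h$, $w_M^2$ and, if $p'<\infty$, $w_M^{p'}$.

These are at most $9|\mathcal G|^6$ applications. The proof of Proposition 2 uses one more, with $x=\beta_\Pi$. The total failure probability over all $(i,\pi)$ is at most $\delta$. We work on the event that all of them succeed.

For a listed variable $X\in[0,\Lambda]$, inequality (5) gives

$$
|\hat{\mathbb E}X-\mathbb EX|\le\tfrac12\mathbb EX+2\Lambda\beta. \tag{6}
$$

Consequently, if $|f|\le\Lambda$ and $|f|^t$ is listed for $\mathcal D_j$, then

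$$
\|f\|_{t,\mathcal D_j}\le2\|f\|_t+4\Lambda\beta^{1/t},\qquad
\|f\|_t\le2\|f\|_{t,\mathcal D_j}+4\Lambda\beta^{1/t}. \tag{7}
$$

We next record the standard version-space bound. We have $\mathbb EX_{g',g}=\|g'-\mathcal Tg\|_2^2$, $|X_{g',g}|\le C_A$ and $\mathbb EX_{g',g}^2\le4C_A\mathbb EX_{g',g}$. Hence

$$
|\hat{\mathbb E}_1X_{g',g}-\mathbb EX_{g',g}|\le\tfrac12\mathbb EX_{g',g}+5C_A\beta .
$$

For $g=V^\pi$, the statistic in Step 1 equals $\max_{g'}(-\hat{\mathbb E}_1X_{g',g})$, which is at most $5C_A\beta$. For every $g$, the statistic is at least $\hat{\mathbb E}_1X_{g,g}$, because $\mathcal Tg\in\mathcal G$. So $V^\pi\in\hat{\mathcal G}$, and every $g\in\hat{\mathcal G}$ has $\|g-\mathcal Tg\|_2^2\le20C_A\beta$. Therefore

$$
V^\pi-g_0\in\mathcal H,\qquad \|u_h\|_2^2\le80C_A\beta\quad\text{for all }h\in\mathcal H. \tag{8}
$$

### A.2 Estimating the residuals

**Lemma 6.** *If $c_0$ is a sufficiently large absolute constant, then $\|\hat u_h-u_h\|_{p,\mathcal D_2}\le\hat\varepsilon$ for all $h\in\mathcal H$.*

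*Proof.* Fix $h$ and put $y=\sqrt{2\beta}\,\|Y_h\|_q$. Take $v\in\mathcal V$ and write $x=\|v\|_p$.

Since $|v|\le2$, the variable $\psi(v)(Y_h-u_h)$ is bounded by $8C_A$. It has mean zero. By (3) and Hölder's inequality, its $L^2$ norm is at most

$$
\|\psi(v)Y_h\|_2\le\|\psi(v)\|_{p'}\|Y_h\|_q\le x^{p-1}\|Y_h\|_q .
$$

By (6), $\hat{\mathbb E}_1|v|^p\ge x^p/2-8\beta$. Together with (5), this gives

$$
\hat{\mathbb E}_1\big[\psi(v)(Y_h-u_h)-\tfrac14|v|^p\big]\le yx^{p-1}-\tfrac18x^p+10C_A\beta\le8y^p+10C_A\beta .
$$

The last step follows by treating $x\ge8y$ and $x<8y$ separately. Thus

$$
\mathcal J_h(\hat u_h)\le\mathcal J_h(u_h)\le8y^p+10C_A\beta.
$$

Now take $v=u_h-\hat u_h\in\mathcal V$. Use the test $v$ in $\mathcal J_h(\hat u_h)$ and the test $-v$ in $\mathcal J_h(u_h)$, and add the two. Since $\psi(v)v=|v|^p$, we obtain

$$
\tfrac12\hat{\mathbb E}_1|v|^p\le2(8y^p+10C_A\beta).
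$$

Hence $\|v\|_{p,\mathcal D_1}\le32y+40C_A\beta^\alpha$. Two applications of (7) transfer this bound to $\mathcal D_2$, up to absolute constants. A third gives

$$
y\le\sqrt{2\beta}\,\big(2\|Y_h\|_{q,\mathcal D_1}+8C_A\beta^{1/q}\big).
$$

The claim follows because $1/2+1/q=\alpha$. ∎

The next lemma is where the discount factor enters the exponent.

**Lemma 7.** *We have $\hat\varepsilon\lesssim\beta^\alpha\log n$.*

*Proof.* Assumption 2 gives $d_S=(1-\gamma)\delta_{s_0}+\gamma d_SP^{d_A}$. Thus the law of $s'$ is at most $d_S/\gamma$, and $d_SP^\pi\le B\,d_S$. By Jensen's inequality and (3), every state function $f$ satisfies

$$
\|\gamma P^\pi f\|_q^q\le\gamma^qB\|f\|_q^q\le\|f\|_q^q .
$$

For $h\in\mathcal H$ and $T=\lceil\log n/(1-\gamma)\rceil$, write

$$
h=\sum_{t<T}(\gamma P^\pi)^tu_h+(\gamma P^\pi)^Th .
$$

Since $|h|\le1$, this gives $\|h\|_q\le T\|u_h\|_q+1/n$. Since $|u_h|\le2$, (8) gives $\|u_h\|_q^q\le2^{q-2}\cdot80C_A\beta$. Using $\beta\ge1/n$, we conclude that $\|h\|_q\lesssim\beta^{1/q}\log n$.

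Finally, $\|Y_h\|_q\le C_A(1+\gamma^{1-1/q})\|h\|_q$. Applying (7) to $Y_h$ proves the lemma. ∎

### A.3 Proof of Proposition 2

**Validity.** Let $h^\star=V^\pi-g_0$, which lies in $\mathcal H$ by (8). Put $Z=\rho(r+\gamma g_0(s')-g_0(s))$. Then

$$
\mathbb E[Z|s]=u_{h^\star}(s),\qquad |Z|\le C_A,\qquad \mathbb E[Z^2|s]\le C_A.
$$

The error of the interval's center, multiplied by $1-\gamma$, equals

$$
\hat{\mathbb E}_2[\hat w(Z-u_{h^\star})]+\hat{\mathbb E}_2[\hat w(u_{h^\star}-\hat u_{h^\star})]
+\big(\hat{\mathbb E}_2[\hat w\hat u_{h^\star}]-(1-\gamma)h^\star(s_0)\big).
$$

Condition on $\mathcal D_1$ and the current states of $\mathcal D_2$, which fixes $\hat w$. By (5) with $x=\beta_\Pi$, the first summand is at most the last two terms of $W(\hat w)$ in absolute value. The second is at most $\hat\varepsilon\|\hat w\|_{p',\mathcal D_2}$ by Hölder's inequality and Lemma 6. The third is at most the first term of $W(\hat w)$. So the interval contains $V^\pi(s_0)$.

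**Width.** We have $W(\hat w)\le W(w_M)$, with $w_M$ evaluated at the sampled states. Telescoping gives $\mathbb E[w^\pi u_h]=(1-\gamma)h(s_0)$. Hence

$$
\hat{\mathbb E}_2[w_M\hat u_h]-(1-\gamma)h(s_0)
=\hat{\mathbb E}_2[w_M(\hat u_h-u_h)]+(\hat{\mathbb E}_2-\mathbb E)[w_Mu_h]-\mathbb E[(w^\pi-w_M)u_h].
$$

We bound the three terms in absolute value.

- The first is at most $\hat\varepsilon\|w_M\|_{p',\mathcal D_2}$, by Lemma 6.
- The second is at most $M\|u_h\|_2\sqrt{2\beta}+2M\beta\lesssim M\beta$, by (5) and (8).
- The third is at most $2d^\pi(w^\pi>M)$.

For $t\in\{2,p'\}$ we have $\|w_M\|_{t,\mathcal D_2}\le2\|w_M\|_t+4M\beta^{1/t}$. This follows from (7) and is immediate if $t=\infty$. Substituting these bounds and Lemma 7 into $W(w_M)$, and using $\alpha+1/p'=1$ and $\beta_\Pi\le\beta$, proves the proposition. ∎

### A.4 Proof of Theorem 3

The intervals are valid, so the objective in (4) bounds the true gap from above. Also $\overline V_i^{\pi'}\le V_i^{\pi'}(s_0)+\Delta_i^{\pi'}$ and $\underline V_i^\pi\ge V_i^\pi(s_0)-\Delta_i^\pi$. The first claim follows from the optimality of $\hat\pi$.

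For the second claim, it suffices to show that $\Delta_i^\pi\lesssim\Psi\log n$ for every covered $\pi$. We first prove the tail bound

$$
d^\pi(w^\pi>x)\le2(x/2)^{-\kappa}\qquad(x>0). \tag{9}
$$

It is trivial for $x<2$. Otherwise let $E=\{w^\pi>x\}$ and $T=1+\lfloor\log_{C_A}(x/2)\rfloor$. The law of the state at time $t$ under $\pi$ is at most $C_A^t$ times its law under $d_A$. Therefore

$$
d^\pi(E)\le C_A^{T-1}d_S(E)+\gamma^T\le\tfrac12d^\pi(E)+(x/2)^{-\kappa},
$$

which is (9).

Apply Proposition 2 with $M=C$, noting that $\beta_\Pi\lesssim L_\Pi/n$ and $\beta\lesssim L_{\mathcal G}/n$. By (9),

$$
\|w_C\|_2^2\le\mathbb E_{d^\pi}[w_C]=\int_0^Cd^\pi(w^\pi>x)\,dx\lesssim C^{1-b},
$$

with an extra factor $\log(eC)$ if $\kappa=1$. This controls the first term of the width.

If $\kappa<1$, then $\|w_C\|_{p'}^{p'}\le C^{p'-2}\|w_C\|_2^2$. Since $(1+b)/p'=(1-b)/2$, it follows that $\|w_C\|_{p'}\lesssim C^{(1+b)/2}$. If $\kappa\ge1$, the same bound is just $\|w_C\|_\infty\le C$.

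By (2), $CL_{\mathcal G}/n$ is at most the second term of $\Psi$. The remaining term $d^\pi(w^\pi>C)$ vanishes if $C=C_S$. Otherwise $C^{1+\kappa}L_{\mathcal G}/n=1$, and (9) bounds it by a constant times $C^{-\kappa}$, which is again the second term of $\Psi$. ∎

## Appendix B: Proofs for Section 5

We construct one family for each term of $\Psi$. Theorem 4 follows by choosing the family for the larger term.

### B.1 Common structure

Both players have actions $\{\pm1\}$. Write $\mathbf e=(+1,+1)$, $p_0=1/C_A$ and $p_1=(1-p_0)/3$, so that $p_0\le1/4\le p_1$. Set

$$
J=\max\big\{0,\lfloor\log_{C_A}(C/(2C_A))\rfloor\big\},\qquad n_J=nB^{-J}.
$$

The hypotheses of Theorem 1 give

$$
C/(2C_A^2)\le C_A^J\le C,\qquad 2C_A^{J+1}\le C_S,\qquad n_J\ge L_{\mathcal G},\qquad J\le\log n. \tag{10}
$$

**States.** The game starts with a corridor $s_0,\dots,s_J$. From $s_t$ with $t<J$, action $\mathbf e$ leads to $s_{t+1}$, and every other action leads to an absorbing state $\bot$. From $s_J$ the game moves to a uniformly random *decision state* $x\in[k]$. Player 2's action has no effect at a decision state. There are also two *pay states* $z\in\{\pm1\}$, which lead to $\bot$. The two families differ between the decision states and the pay states.

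**Rewards.** Let

$$
R(s,\mathbf a)=\sum_{z=\pm1}z\,\mathbf 1[s\text{ is pay state }z]+(a_1-a_2)\mathbf 1[s\text{ is not a decision state}].
$$

Set $r_1=(1-\gamma)(3+R)/6$ and $r_2=(1-\gamma)(3-R)/6$. We describe values in units of $R$. A class $\mathcal G$ of $[-1,1]$-valued functions in these units gives $\mathcal G_1=\frac12+\frac{1-\gamma}6\mathcal G$ and $\mathcal G_2=\frac12-\frac{1-\gamma}6\mathcal G$. These maps preserve realizability and completeness.

**Policies.** For $\chi\in\{\pm1\}^k$, the policy $\pi^\chi$ plays $(\chi_x,+1)$ at decision state $x$ and $\mathbf e$ elsewhere. Let $\Pi=\{\pi^\chi\}$. For CE, let $\Phi_i$ consist of the maps that ignore the recommendation and follow a member of $\Pi_i$. The three gaps then have the same formula, and $\Pi_1^{\rm ext}=\Pi_2^{\rm ext}=\Pi$.

**Behavior.** At decision states, $d_A$ is uniform. Elsewhere it gives probability $p_0$ to $\mathbf e$ and $p_1$ to each other joint action. Every policy therefore has action ratio at most $C_A$. The states from $s_J$ onward, excluding $\bot$, have total data mass at most $(\gamma p_0)^J=B^{-J}$.

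**Coverage.** In both families, each state other than $\bot$ can be visited at only one time. Its occupancy ratio is thus a ratio of reaching probabilities, to which the corridor contributes at most $C_A^J$. At the earliest time at which any policy can occupy $\bot$, the behavior policy occupies it with probability at least $3/4$. Hence $w^\pi(\bot)\le4/3$ for every $\pi$.

In both families there are signs $\sigma\in\{\pm1\}^k$ and a number $\eta>0$ with the following property. If player 1 chooses $j$ at decision state $x$, and $\mathbf e$ is played afterwards, the return from $x$ is $j\sigma_x\eta$.

**Lemma 8.** *The policy $\pi^\star=\pi^\sigma$ is an NE against unrestricted deviations. Every joint policy $\hat\pi$ satisfies*

$$
\mathrm{Gap}(\hat\pi)\ge\frac{(1-\gamma)\gamma^{J+1}\eta}{6}\cdot\frac1k\sum_{x}\hat\pi_1(-\sigma_x|x).
$$

*Proof.* A policy that plays $\mathbf e$ outside decision states has values in $[-1,1]$. Relative to these values, a player who switches to $-1$ at a non-decision state loses $2$ immediately and gains at most $2\gamma$ later. At decision state $x$, action $\sigma_x$ is best for player 1. Thus no one-step deviation from $\pi^\star$ is profitable at any state, which proves the first claim.

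The game is constant-sum and $\pi_i^\star\in\Pi_i$. Adding the two players' gains from deviating to $\pi_i^\star$ gives

$$
2\,\mathrm{Gap}(\hat\pi)\ge V_1^{\pi_1^\star\times\hat\pi_2}(s_0)-V_1^{\hat\pi_1\times\pi_2^\star}(s_0)
\ge V_1^{\pi^\star}(s_0)-V_1^{\hat\pi_1\times\pi_2^\star}(s_0).
$$

By the same one-step comparison, changing $\hat\pi_1$ to $+1$ outside decision states can only increase its value against $\pi_2^\star$. After this change, the last difference is $2\gamma^{J+1}\eta\,k^{-1}\sum_x\hat\pi_1(-\sigma_x|x)$ in units of $R$. Rescaling proves the second claim. ∎

A nonempty finite class closed under $\mathcal T^\pi$ contains $V^\pi$, because the iterates converge to it. We therefore only need to check completeness below.

### B.2 The policy-class term

Set $k=\lceil L_\Pi/(4\log n)\rceil$ and $\zeta=\frac14\sqrt{k/n_J}\le\frac14$. Action $j$ at decision state $x$ leads to pay state $z$ with probability $(1+zj\sigma_x\zeta)/2$. Thus $\eta=\gamma\zeta$.

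The behavior policy reaches the two pay states equally often. So $d_S$ does not depend on $\sigma$, and every policy has state ratio at most $2C_A^J\le C_S$.

Let $\mathcal G$ contain all functions with

$$
g(\bot)=0,\quad g(\text{pay }z)=z,\quad g(x)\in\{\pm\eta\},\quad
g(s_t)\in\gamma^{J+1-t}\eta\,\{-1,-1+\tfrac2k,\dots,1\}.
$$

This class is closed under $\mathcal T^\pi$ for every $\pi\in\Pi$ and every $\sigma$. Moreover,

$$
\log|\mathcal G|\le k(J+2)\le\tfrac34L_\Pi+3\log n\le L_{\mathcal G},\qquad \log(2|\Pi|)=(k+1)\log2\le L_\Pi .
$$

Flipping one sign $\sigma_x$ changes the law of the dataset by a KL divergence of at most

$$
\frac{n_J}k\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac3{16}.
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform prior on $\sigma$, it follows that $k^{-1}\sum_x\hat\pi_1(-\sigma_x|x)$ has mean at least $1/4$. This quantity lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. On that event, Lemma 8 gives

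$$
\mathrm{Gap}(\hat\pi)\gtrsim\gamma^J\sqrt{k/n_J}=\sqrt{C_A^{J(1-\kappa)}k/n}.
$$

If $\kappa\le1$, (10) shows that this is $\gtrsim\sqrt{C^{1-b}L_\Pi/(n\log n)}$. If $\kappa>1$, the same construction with $J=0$ gives this bound.

### B.3 The value-class term

Now $k=1$, so $\sigma$ is a single sign and $\log(2|\Pi|)=\log4\le L_\Pi$. Set

$$
N=\Big\lfloor\exp\frac{L_{\mathcal G}}{6\log n}\Big\rfloor,\qquad \lambda=\frac{\log N}{6n_J},\qquad H=8n^2 .
$$

The hypotheses give $\log N\ge8$, $\log N\ge L_{\mathcal G}/(7\log n)$ and $1/n\le\lambda\le1$. Let

$$
(K,c_{\rm far})=\begin{cases}(\lceil\log_B(1/\lambda)\rceil,\ 1)&\text{if }\kappa\le1,\\(0,\ \sqrt\lambda)&\text{if }\kappa>1,\end{cases}
\qquad \tau=\sqrt\lambda,\qquad c_{\rm near}=\tfrac12\tau c_{\rm far}.
$$

In both cases,

$$
\tau^2+c_{\rm near}^2+B^{-K}c_{\rm far}^2\le3\lambda,\qquad \gamma^Kc_{\rm near}\gtrsim\lambda^\alpha,\qquad K+1\le3\log n. \tag{11}
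$$

**The games.** A game is indexed by $\sigma$, a coordinate $\theta\in[N]$, and a set $I\subset[2H]$ of size $H$. For $|c|\le1$, define a distribution on tags $y\in\{\pm1\}^N$ by

$$
\nu_c(y)=2^{-N}(1+cy_\theta).
$$

We add *gates* $j\in\{\pm1\}$, *hubs* $(j,\omega)$ with $\omega\in[2H]$, and *lane states* $(l,t,y)$ with $l\in\{\text{near},\text{far}\}$ and $0\le t\le K$. The transitions are listed below. All remaining probability goes to $\bot$.

| State | Action | Next state |
|---|---|---|
| decision | $a_1=j$ | gate $j$ |
| gate $j$ | $\mathbf e$ | with probability $p_1$, hub $(j,\omega)$ with $\omega$ uniform in $I$ |
| gate $j$ | $-\mathbf e$ | with probability $p_0$, hub $(j,\omega)$ with $\omega$ uniform in $I^c$ |
| hub $(j,\omega)$, $\omega\in I$ | any | $(\text{near},0,y)$ with $y\sim\nu_{j\sigma/2}$ |
| hub $(j,\omega)$, $\omega\notin I$ | any | with probability $\frac12$ each, $(\text{near},0,y)$ with $y\sim\nu_{-j\sigma}$, or $(\text{far},0,y)$ with $y\sim\nu_{j\sigma\tau}$ |
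| $(\text{near},t,y)$, $t<K$ | any | $(\text{near},t+1,y)$ |
| $(\text{far},t,y)$, $t<K$ | $\mathbf e$ | $(\text{far},t+1,y)$ |
| $(l,K,y)$ | any | pay state $z$ with probability $(1+zc_ly_\theta)/2$ |

**The value class.** Put $\eta_0=\gamma^{K+2}c_{\rm near}/2$ and $\eta=\gamma^2p_1\eta_0$. Let $\mathcal G$ contain all functions with $g(\bot)=0$, $g(\text{pay }z)=z$, and

$$
g(l,t,y)=\gamma^{K+1-t}c_l\,y_{\theta_t},\qquad g(\text{hub }(j,\omega))=j\xi_1\eta_0,\qquad g(\text{gate }j)=j\xi_2\gamma p_1\eta_0,
$$

$$
g(\text{decision})=\xi_3\eta,\qquad g(s_t)=\xi_{4+t}\gamma^{J+1-t}\eta .
$$

Here $\theta_0,\dots,\theta_K\in[N]$ and $\xi_1,\dots,\xi_{J+4}\in\{-1,0,1\}$ are arbitrary. Both lanes use the same $\theta_t$ at depth $t$. The class does not depend on $(\sigma,\theta,I)$, and

$$
\log|\mathcal G|\le(K+1)\log N+(J+4)\log3\le\tfrac12L_{\mathcal G}+6\log n\le L_{\mathcal G}.
$$

**Lemma 9 (Completeness).** *In every game of the family, $\mathcal G$ is closed under $\mathcal T^\pi$ for both $\pi\in\Pi$. Action $j$ at the decision state has return $j\sigma\eta$.*

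*Proof.* On the lanes, a backup replaces $(\theta_0,\dots,\theta_K)$ by $(\theta_1,\dots,\theta_K,\theta)$. At hub $(j,\omega)$, the backup is $\gamma^{K+2}j\sigma\,\mathbf 1[\theta_0=\theta]$ multiplied by

$$
\tfrac12c_{\rm near}\quad\text{if }\omega\in I,\qquad\qquad
-\tfrac12c_{\rm near}+\tfrac12\tau c_{\rm far}=\tfrac12c_{\rm near}\quad\text{if }\omega\notin I.
$$

It is thus independent of $\omega$, and the new $\xi_1$ is $\sigma\mathbf 1[\theta_0=\theta]$.

Under $\pi^\chi$, the new $\xi_2$ is $\xi_1$ and the new $\xi_3$ is $\chi\xi_2$. Each corridor state inherits the coefficient of its successor. The values at $\bot$ and the pay states do not change. This proves closure.

The fixed point has all $\theta_t=\theta$ and $\xi_1=\xi_2=\sigma$, which gives the stated return. ∎

**Lemma 10 (Coverage).** *The distribution $d_S$ does not depend on $(\sigma,\theta,I)$. The policy $\pi^\star$ and all its unilateral deviations have state ratio at most $2C_A^{J+1}\le C_S$.*

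*Proof.* Condition on reaching $s_J$. The behavior policy reaches each gate with probability $1/2$. It reaches each hub with probability $p_0p_1/(2H)$, whether or not the index lies in $I$. Its measures of entry into the near and far lanes are, respectively,

$$
\frac{p_0p_1}2\sum_j\big(\nu_{j\sigma/2}+\tfrac12\nu_{-j\sigma}\big)=\tfrac32p_0p_1\nu_0,
\qquad
\frac{p_0p_1}4\sum_j\nu_{j\sigma\tau}=\tfrac12p_0p_1\nu_0 .
$$

Tags are therefore uniform throughout both lanes. The two pay states are equally likely, each with probability at least $\frac34p_0p_1$. This proves the first claim.

Under a unilateral deviation, at least one player chooses $+1$ at the gate, so $-\mathbf e$ is never played there. The hubs outside $I$ and the far lane are not reached. A gate, hub, near-lane state and pay state are reached with probabilities at most

$$
1,\qquad p_1/H,\qquad \tfrac32p_12^{-N},\qquad p_1,
$$

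respectively. Each is at most $2/p_0$ times its probability under the behavior policy. Multiplying by the corridor factor $C_A^J$ proves the second claim. ∎

**Lemma 11 (Indistinguishability).** *Let $\mathbb P_\sigma$ be the law of the dataset when $\theta$ and $I$ are independent and uniform. Then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.*

*Proof.* We first remove the hub indices. Fix $\sigma$ and $\theta$. A tuple contains at most one hub, as either $s$ or $s'$. Replace its index $\omega$ by the bit $\mathbf 1[\omega\in I]$. The law of the resulting tuples does not depend on $I$. Given these tuples and $I$, the indices are independent and uniform in $I$ or $I^c$, according to their bits.

The indices are distinct except with probability at most $n^2/(2H)$. After averaging over $I$, their law is invariant under permutations of $[2H]$. Conditioned on being distinct, they are therefore uniform over sequences of distinct indices. Independent uniform indices have the same conditional law and a collision probability that is also at most $n^2/(2H)$.

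So the dataset is within total variation $n^2/H=1/8$ of one whose indices are independent uniform noise. Such indices carry no information and may be erased.

Let $Q_{\sigma,\theta}$ be the law of one tuple with both its hub index and the bit erased. An erased hub lies in $I$ with probability $1/2$. It moves to the near lane with probability $3/4$ and a uniform tag. Otherwise it moves to the far lane with tag law $\nu_{j\sigma\tau}$.

Let $Q_0$ be the same law with $\tau=c_{\rm near}=c_{\rm far}=0$. By the computation in Lemma 10, $Q_0$ has the same state marginal as $Q_{\sigma,\theta}$ and depends on neither $\sigma$ nor $\theta$. Hence

$$
\frac{dQ_{\sigma,\theta}}{dQ_0}=1+y_\theta\varphi,\qquad
\varphi=\begin{cases}j\sigma\tau&\text{on a move from a hub with sign }j\text{ to the far lane},\\ zc_l&\text{on a move from lane }l\text{ to pay state }z,\\0&\text{otherwise.}\end{cases}
$$

Under $Q_0$, the tag on the first two kinds of move is uniform and independent of $\varphi$. The end of the far lane has data mass at most $B^{-J-K}$. The hubs and the end of the near lane each have mass at most $B^{-J}$. By (11),

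$$
n\,\mathbb E_{Q_0}\varphi^2\le3\lambda n_J=\tfrac12\log N .
$$

Distinct tag coordinates are orthogonal, so

$$
\chi^2\Big(\frac1N\sum_\theta Q_{\sigma,\theta}^{\otimes n}\,\Big\|\,Q_0^{\otimes n}\Big)
=\frac{(1+\mathbb E_{Q_0}\varphi^2)^n-1}{N}\le N^{-1/2}\le\frac1{16}.
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, each mixture is within $1/8$ of $Q_0^{\otimes n}$. Adding both approximation errors for both signs gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. ∎

**Completing the proof of Theorem 4.** Lemmas 8, 9 and 10 show that the family lies in the class of Section 3 and has properties 1–3.

Estimate $\sigma$ by the action to which $\hat\pi_1$ gives the larger probability at the decision state. By Lemma 11, this estimate is wrong with probability at least $1/4$ under the uniform prior. When it is wrong, $\hat\pi_1(-\sigma|x)\ge1/2$. Lemma 8, (10) and (11) then give

$$
\mathrm{Gap}(\hat\pi)\gtrsim\gamma^J\lambda^\alpha\gtrsim C^{-\kappa}\Big(\frac{C^{1+\kappa}L_{\mathcal G}}{n\log n}\Big)^\alpha .
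$$

By (2) and $\alpha\le1$, this is at least a constant times the second term of $\Psi$ divided by $\log n$. Section B.2 gives the first term. In both families, a failure probability under the prior implies at least that failure probability on some member. ∎

## Appendix C: Proofs for Section 6

**Upper bound.** In Section 4 and Appendix A, make the following replacements:

- the current state $s$ by the pair $(s,\mathbf a)$, and $d_S$ by $d_D=d_S\times d_A$;
- $g(s')$ by $f(s',\pi)$, and $g(s_0)$ by $f(s_0,\pi)$;
- $\rho$ by $1$, so that no policy is screened out and $d_A$ is never used.

Section A.1, Lemma 6 and the validity proof apply unchanged to every policy. They use Assumption 1, boundedness and conditional means, but no coverage property.

For a covered policy, the state-action kernel satisfies $d_DP^\pi\le B\,d_D$. Hence $\gamma P^\pi$ is non-expansive on $L^q(d_D)$, and $\|Y_h\|_q\le(1+\gamma B^{1/q})\|h\|_q\le2\|h\|_q$. Lemma 7 and the width bound follow as before.

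The state-action density ratio is at most $C_Aw^\pi(s)$. Clip it at $M=C_AC$. The clipped ratio is at most $C_Aw_C(s)$, and clipping occurs only where $w^\pi(s)>C$. The estimates of Section A.4 therefore give the same rate.

**Lower bound.** For either family in Appendix B, let

$$
\mathcal F_i=\{r_i+\gamma Pg:\ g\in\mathcal G_i,\ P\text{ is a transition kernel of the family}\}.
$$

If $f\in\mathcal F_i$ and $\pi\in\Pi$, then $f(\cdot,\pi)\in\mathcal G_i$, because $\mathcal G_i$ is complete in every game of the family. So $\mathcal F_i$ is complete in every game, and therefore realizable.

In Section B.2 there are $2^k$ kernels. In Section B.3, the function $Pg$ does not depend on $I$. At gates this holds because $g$ is constant in the hub index, and at hubs it follows from the proof of Lemma 9. Each $g$ thus gives at most $2N$ functions.

In both cases $|\mathcal F_i|\le|\mathcal G_i|^2$. The games and the data are unchanged, so the lower bound of Theorem 4 applies. ∎
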